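# A Square-Root Degree Law for the Minimax Regret of Factorized Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A factorized policy chooses a level for each of $m$ components and observes one noisy score for the combination. We determine how the interaction terms in its reward model govern regret, assuming bounded mean rewards and Gaussian noise. Let $d$ be the number of free parameters, let $d_i$ be the number involving component $i$, and set $\Gamma=\sum_i\sqrt{d_i}$. For every model of fixed interaction order and every horizon $n$ above a polynomial in $d$, the minimax regret on the full product space is $\widetilde\Theta(\Gamma\sqrt n)$. The interaction hypergraph and the numbers of levels are arbitrary. The lower bound uses vertex connectivity to find a series–parallel decision problem inside any such model, then hides its optimal value by moment matching. Under worst-case feasible sets that vary over time but are fixed in advance, the rate is $\widetilde\Theta(\min\{n,\Gamma\sqrt n\})$ for every order and horizon. An order-three example shows that such constraints can make learning polynomially harder at short horizons.

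## 1 Introduction

An assistant serving one user must decide which memory to consult, which tool to call, and how to phrase its answer. The user scores the outcome once. To learn from such scores, Jin et al. (2026) propose FABLE, which models the reward through main effects and pairwise interactions and explores within a supplied feasible set. Anyone building such a policy must decide which interactions to include, and needs to know what each one costs.

Available guarantees do not answer this question. The bound for FABLE is $\widetilde O(d^{3/2}\sqrt n)$. Finite-action linear bandit algorithms give $\widetilde O(\sqrt{dmn})$ when feasible sets are fixed in advance. Neither bound depends on where the interactions lie, and the lower bounds that match the second use specially constructed action sets.

The main obstacle is a lower bound for the product space itself. A learner can hold some components fixed, test whether a region is promising, and abandon it without learning its parameters. On some action sets this saves a polynomial factor (Maiti et al., 2026). We must rule out such savings for every interaction structure.

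The answer is expressed through

$$\Gamma=\sum_{i=1}^m\sqrt{d_i},$$

where $d_i$ counts the free parameters involving component $i$. For bounded mean rewards and Gaussian noise, we prove the following.

- **Upper bound.** A layered algorithm has regret $\widetilde O(\Gamma\sqrt n)$ for every model and every sequence of feasible sets and known offsets fixed in advance (Theorem 1).
- **Lower bound without constraints.** For fixed interaction order and $n\ge\mathrm{poly}(d)$, every algorithm has worst-case regret $\widetilde\Omega(\Gamma\sqrt n)$, even when all actions are always available (Theorem 2). This is the main result.
- **Short horizons.** With worst-case feasible sets, the rate $\min\{n,\Gamma\sqrt n\}$ holds up to logarithms at all horizons. Without them it can fail polynomially, so Theorem 2 needs a horizon condition (Theorem 3).

We also show that uninflated posterior sampling has Bayesian regret $\widetilde O(\Gamma\sqrt n)$ under a correct Gaussian prior with bounded reward variances (Proposition 4).

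The table gives the coefficient of $\sqrt n$ at long horizons, up to logarithms.

| Model on $m$ components | $d^{3/2}$ | $\sqrt{dm}$ | Minimax |
|---|---|---|---|
| $L$ levels, $\Delta$-regular interaction graph | $(m\Delta)^{3/2}L^3$ | $mL\sqrt\Delta$ | $mL\sqrt\Delta$ |
| Binary, all pairs among $m^{2/3}$ components | $m^2$ | $m^{7/6}$ | $m$ |
| Binary, all triples among $m^{1/2}$ components | $m^{9/4}$ | $m^{5/4}$ | $m$ |

## 2 Related Work

**Factorized rewards.** Amin et al. (2011) study bandits whose rewards decompose over a graph, and Hill et al. (2017) apply pairwise Thompson sampling to page layout. Zimmert and Seldin (2018) assume that each component has a uniformly best level, which interactions can violate. Tight rates are known for additive models (Dani et al., 2008; Cohen et al., 2017). The closest result is that of Maiti et al. (2026), who identify $\sum_i\sqrt{L_i}$, up to logarithms, as the complexity of best-action identification in the additive model with $L_i$ levels per component. This is $\Gamma$ at order one. We know of no earlier matching bounds for a general interaction structure.

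**Linear bandits and geometry.** Our algorithm uses the layering of Auer (2002) and Chu et al. (2011), and a blockwise form of the elliptical potential argument (Abbasi-Yadkori et al., 2011). Gaussian widths give geometric upper bounds for fixed action sets (Wagenmaker et al., 2021). Maiti et al. (2026) prove a matching width lower bound for identification with fixed designs, and show that it fails for adaptive ones. A width computation therefore does not give Theorem 2. T. Jin (2026) shows that action sets reacting to rewards can increase regret polynomially for general features. Our frequentist upper bound excludes such sets.

**Lower-bound techniques.** Moment-matched priors come from nonsmooth functional estimation (Lepski et al., 1999; Cai and Low, 2011). Our treatment of parallel branches adapts the Chebyshev construction for support size (Wu and Yang, 2019). Optimal-value estimation in linear bandits is studied in arXiv:2612.11476. Carrying a bit along a connected set of variables is the minor-embedding idea of Choi (2008), and our graph decomposition is a simple relative of Penev et al. (2016). The new step is to combine these tools so that an arbitrary model loses only logarithmic factors of $\Gamma$.

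## 3 Learning Factorized Policies

### 3.1 Scalar Feedback on Product Actions

Component $i\in[m]$ has levels $\{0,\dots,L_i-1\}$, with $L_i\ge2$. Let $\mathcal A$ be the product of these sets. A *model* is a family $\mathcal K$ of subsets of $[m]$ that is closed under taking subsets and contains all singletons. Its *order* is the largest size of a member. Its reward space is

$$\mathcal F=\Big\{a\mapsto\sum_{I\in\mathcal K}f_I(a_I)\Big\}.$$

Define

$$q_I=\prod_{i\in I}(L_i-1),\qquad d=\sum_{I\in\mathcal K}q_I,\qquad d_i=\sum_{I\in\mathcal K:\,i\in I}q_I,\qquad \ell=\lceil\log_2(2d)\rceil .$$

Then $d=\dim\mathcal F$. We have $m\le d$, $L_i\le d$ and $d\le2\Gamma^2$, and the order is at most $\ell$.

In round $t$ the learner sees a nonempty feasible set $\mathcal A_t\subseteq\mathcal A$ and an offset $\bar b_t:\mathcal A\to[-1,1]$. It chooses $a_t\in\mathcal A_t$ and observes $y_t=\bar b_t(a_t)+f(a_t)+\varepsilon_t$. Its regret is

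$$R_n=\sum_{t=1}^n\Big[\max_{a\in\mathcal A_t}(\bar b_t+f)(a)-(\bar b_t+f)(a_t)\Big].$$

A discrete context can be treated as a component whose level is fixed by $\mathcal A_t$. Continuous context features are outside this model.

### 3.2 Tiered Confidence Widths

For each component, choose vectors $\psi_i(l)\in\mathbb R^{L_i-1}$ with mean zero and identity covariance under a uniform level $l$. They satisfy $\langle\psi_i(l),\psi_i(l')\rangle=L_i\mathbf 1\{l=l'\}-1$. Let $x(a)\in\mathbb R^d$ concatenate the vectors $\bigotimes_{i\in I}\psi_i(a_i)$ for $I\in\mathcal K$. Its coordinates are an orthonormal basis of $\mathcal F$ under the uniform law, and the part indexed by $I$ has squared norm $q_I$. Writing $f=\langle x,\theta_\star\rangle$, we have $\|\theta_\star\|\le\|f\|_\infty$.

Number the components so that $d_1\ge\dots\ge d_m$. *Tier* $0$ consists of the terms $\varnothing$ and $\{1\}$. Tier $k\ge1$ consists of the terms whose largest element lies in $(2^{k-1},2^k]$. Order the coordinates by tier, and let $D_k$ be the dimension of tier $k$.

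Given a precision matrix with lower-triangular Cholesky factorization $\Lambda=UU^\top$, set

$$u(a)=U^{-1}x(a),\qquad w_\Lambda(a)=4\sum_k\sqrt{2^k\log(dn)}\;\|u^{[k]}(a)\|,$$

where $[k]$ selects tier $k$. By triangularity, $u^{[k]}(a)$ depends only on the first $2^k$ components. It therefore takes at most $d^{2^k}$ values, however unbalanced the observed actions are.

### 3.3 Layered Selection Within the Feasible Set

**Algorithm 1.** Keep $S=\lceil\log_2n\rceil$ disjoint data sets, called layers. Layer $s$ has $\Lambda_s=I+\sum x(a_t)x(a_t)^\top$ and $\hat\theta_s=\Lambda_s^{-1}\sum x(a_t)(y_t-\bar b_t(a_t))$, with sums over its own rounds. In round $t$, start with candidate set $\mathcal A_t$. For $s=1,\dots,S$:

1. If a candidate has $w_{\Lambda_s}(a)>2^{-s}$, play the first such candidate in a fixed order, assign the round to layer $s$, and end the round.
2. Otherwise, retain the candidates whose score $\bar b_t(a)+\langle x(a),\hat\theta_s\rangle$ is within $2^{1-s}$ of the best candidate's score.

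If all layers are passed, play any remaining candidate. The algorithm enumerates candidates, and we make no claim of computational efficiency.

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1 (Bounded factorized reward).** $f\in\mathcal F$, $\|f\|_\infty\le1$, and the $\varepsilon_t$ are independent standard Gaussians.

**Assumption 2 (Exogenous feasibility).** The sequence $(\mathcal A_t,\bar b_t)$ is fixed in advance and revealed one round at a time.

Let $\mathfrak R_n^{\rm feas}$ be the minimax expected regret under these assumptions. Let $\mathfrak R_n^{\rm free}$ be the minimax expected regret when $\mathcal A_t=\mathcal A$ and $\bar b_t=0$ throughout. Clearly $\mathfrak R_n^{\rm free}\le\mathfrak R_n^{\rm feas}\le4n$. In the statements below, $c,C>0$ are universal constants and $n\ge2$.

### 4.2 Regret at long horizons

**Theorem 1 (Upper bound).** For every model, under Assumptions 1–2, Algorithm 1 satisfies

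$$\mathbb E R_n\le C\,\Gamma\sqrt n\,\log^{3/2}(dn).$$

**Theorem 2 (Lower bound on the full product space).** For each $r$ there is a constant $C_r$ such that, for every model of order at most $r$ and every $n\ge d^{C_r}$,

$$\mathfrak R_n^{\rm free}\ge\frac{\Gamma\sqrt n}{\ell^{C_r}}.$$

In this regime both minimax regrets are $\widetilde\Theta(\Gamma\sqrt n)$. Exogenous permissions and known costs then increase worst-case regret by at most logarithmic factors. Appendices A and B contain the proofs.

### 4.3 Regret at short horizons

**Theorem 3 (The effect of feasibility).**

(a) For every model and every $n$, $\ \mathfrak R_n^{\rm feas}\ge c\,\ell^{-3/2}\min\{n,\Gamma\sqrt n\}$.

(b) There is a sequence of order-three models, with horizons $n\asymp\Gamma^2\to\infty$, for which

$$\mathfrak R_n^{\rm feas}=\widetilde\Omega(n),\qquad \mathfrak R_n^{\rm free}=\widetilde O(n^{35/36}).$$

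Appendix C contains the proof.

### 4.4 Posterior sampling

**Proposition 4.** Let $\theta_\star\sim\mathcal N(\mu_0,\Sigma_0)$, with $\Sigma_0\succ0$ and $x(a)^\top\Sigma_0x(a)\le1$ for all $a$. Let the noise be independent standard Gaussian. Allow $(\mathcal A_t,\bar b_t)$ to depend on the observed history and on independent randomness. The policy that draws $\tilde\theta_t$ from the posterior and maximizes $\bar b_t+\langle x,\tilde\theta_t\rangle$ over $\mathcal A_t$ has Bayesian regret at most $C\,\Gamma\sqrt n\log(dn)$.

This is FABLE's selection rule with sampling scale one. The proof is in Appendix A.

## 5 Conclusion

At fixed order and long horizons, the statistical price of a factorization is $\sum_i\sqrt{d_i}$, up to logarithms. Interactions are therefore cheapest when concentrated on components that already have many. The unconstrained rate remains open at short horizons and at growing order, as does the frequentist rate when feasible sets react to rewards.

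## Appendix A. Proofs of Theorem 1 and Proposition 4

**Lemma 5 (Tiered potential).** Suppose $\Lambda_0\succ0$ and $x(a)x(a)^\top\preceq d\Lambda_0$ for all $a$. Add at most $n$ matrices $x(a_t)x(a_t)^\top$ to $\Lambda_0$, and let $u_t=u(a_t)$ be computed just before each addition. Then:

1. At most $d\log_2(1+nd)$ steps have $\|u_t\|>1$.
2. Over the other steps, $\sum_t\|u_t^{[k]}\|^2\le4D_k\log(1+nd)$ for each $k$.
3. $\sum_k\sqrt{2^kD_k}\le5\Gamma$.

*Proof.* Throughout, $\Lambda_0\preceq\Lambda\preceq(1+nd)\Lambda_0$. Each step multiplies $\det\Lambda$ by $1+\|u_t\|^2$, which gives the first claim.

Let $\Lambda_{\le k}$ and $\Lambda_{<k}$ be the leading principal submatrices on the indicated tiers. The ratio $\det\Lambda_{\le k}/\det\Lambda_{<k}$ is the determinant of a $D_k$-dimensional Schur complement. Schur complements are monotone, so it grows in total by a factor of at most $(1+nd)^{D_k}$. Each step multiplies it by

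$$1+\frac{\|u_t^{[k]}\|^2}{1+\sum_{j<k}\|u_t^{[j]}\|^2}.$$

This factor is always at least one. It is at least $\exp(\|u_t^{[k]}\|^2/4)$ when $\|u_t\|\le1$, which gives the second claim.

Finally, $D_0\le2d_1$ and $D_k\le2^{k-1}d_{2^{k-1}}$. Since the $d_i$ are nonincreasing, $\sum_{k\ge1}2^{k-1}\sqrt{d_{2^{k-1}}}\le2\Gamma$. The third sum is thus at most $3\sqrt2\,\Gamma$. ∎

### Proof of Theorem 1

**Concentration.** Generate each layer's noise from its own independent stream. Given the streams of the layers below $s$, the rounds and actions of layer $s$ are deterministic by Assumption 2. At any fixed time,

$$\langle x(a),\hat\theta_s-\theta_\star\rangle=\langle u(a),\zeta\rangle-\langle u(a),U^{-1}\theta_\star\rangle,\qquad \zeta=U^{-1}\sum x(a_t)\varepsilon_t .$$

Here $\zeta$ is conditionally a centered Gaussian with covariance at most $I$, and $\|U^{-1}\theta_\star\|\le1$. Take a union bound over times, layers, tiers and the at most $d^{2^k}$ values of $u^{[k]}$. With probability at least $1-1/n$, always

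$$|\langle u^{[k]}(a),\zeta^{[k]}\rangle|\le\sqrt{8\cdot2^k\log(dn)}\,\|u^{[k]}(a)\|.$$

On this event every prediction error is at most $w_{\Lambda_s}(a)$.

**Summing the regret.** On the same event, an optimal feasible action is never removed. A round assigned to layer $s$ has regret at most $8\cdot2^{-s}\le8\min\{1,w_{\Lambda_s}(a_t)\}$. An unassigned round has regret at most $4/n$.

Suppose layer $s$ receives $n_s$ rounds. By Lemma 5 and Cauchy–Schwarz, its regret is at most

$$8\min\{n_s,d\log_2(1+nd)\}+C\,\Gamma\sqrt{n_s}\log(dn).$$

The second term absorbs the first, because $\min\{v,v'\}\le\sqrt{vv'}$ and $d\le2\Gamma^2$. Now use $\sum_s\sqrt{n_s}\le\sqrt{Sn}$. The failure event contributes at most $4$. ∎

### Proof of Proposition 4

Let the current posterior have mean $\mu_t$ and precision $UU^\top$. Write $\tilde\theta_t=\mu_t+U^{-\top}\zeta$, with $\zeta$ standard Gaussian. Given the history, $\theta_\star$ and $\tilde\theta_t$ are independent with the same law. As in Russo and Van Roy (2014), the expected regret in round $t$ is therefore

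$$\mathbb E\langle x(a_t),\tilde\theta_t-\mu_t\rangle=\sum_k\mathbb E\langle u_t^{[k]},\zeta^{[k]}\rangle .$$

If $v$ is selected from $N$ fixed vectors, then $\mathbb E\exp(\eta\langle v,\zeta\rangle-\eta^2\|v\|^2/2)\le N$. Jensen's inequality and optimization over $\eta$ give $\mathbb E\langle v,\zeta\rangle\le\sqrt{2\log N\;\mathbb E\|v\|^2}$.

Apply this conditionally to each tier with $N=d^{2^k}$. The variance assumption gives $\|u_t\|\le1$ in every round. Cauchy–Schwarz over $t$ and Lemma 5 finish the proof. ∎

## Appendix B. Proof of Theorem 2

In this appendix, $O_r(1)$ denotes a constant depending only on $r$. Since $d,\ell\ge2$, their powers absorb constant factors.

### B.1 Series–parallel networks

A *network* is a finite set $S$ with a linear space $\mathcal G$ of functions on it and a weight $W$. It is built by three rules.

- **Switch.** $S=\{0,1\}$, $\mathcal G=\{s\mapsto\xi s:\xi\in\mathbb R\}$, and $W=1$.
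- **Product.** $S=\prod_iS_i$, the functions are $\sum_ig_i(s_i)$ with $g_i\in\mathcal G_i$, and $W=\sum_iW_i$.
- **Union.** $S$ is the disjoint union of the $S_i$, the restriction of a function to each $S_i$ is an arbitrary member of $\mathcal G_i$, and $W=(\sum_iW_i^2)^{1/2}$.

A switch has depth zero, and each composition adds one to the largest depth of its children. Every network has a point at which all its functions vanish. Hence $\max g\ge0$, and $\|g_i\|_\infty\le\|g\|_\infty$ in a product.

A model *$H$-realizes* a network if there are $h\in\mathcal F$, with values in $\{0\}\cup[1,H]$, and a surjection $\pi:\{h=0\}\to S$ with the following property. Each $g\in\mathcal G$ has an extension $\tilde g\in\mathcal F$ such that

$$\tilde g=g\circ\pi\ \text{ on }\{h=0\},\qquad\|\tilde g\|_\infty\le H\|g\|_\infty .$$

The number of switches equals $\dim\mathcal G$, so a realized network has at most $d$ switches and $W\le d$. If several networks are $H$-realized using disjoint sets of components, adding the functions shows that their product is $dH$-realized.

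**Proposition 6 (Realization).** Every model of order at most $r$ and dimension at most $d$ realizes a network of depth at most $2r$, with $H\le d^{O_r(1)}$ and $W\ge\Gamma/\ell^{O_r(1)}$.

A *query* to $g$ returns $g(s)$ plus standard Gaussian noise, at an adaptively chosen point $s$. A test's *advantage* is the absolute difference between its acceptance probabilities under two priors.

**Proposition 7 (Hidden value).** Take a network of depth at most $2r$ with at most $d$ switches, and any $T>0$. There are $\gamma=W/(\ell^{O_r(1)}\sqrt T)$ and finitely supported priors $P_0,P_1$ on $\mathcal G$ such that:

1. Under both priors, $\max g\le\gamma$ and $\|g\|_\infty\le\ell^{O_r(1)}\gamma$.
2. $\mathbb E_0\max g\le0.01\gamma$ and $\mathbb E_1\max g\ge0.99\gamma$.
3. Every test making at most $T$ queries has advantage at most $0.01$.

### B.2 From hidden value to regret

Apply both propositions with $T=n$. It suffices to prove $\mathfrak R_n^{\rm free}\ge cn\gamma$. If $\gamma<100/\sqrt n$, this follows from the two-armed lower bound $c\sqrt n$ (Lattimore and Szepesvári, 2020, Theorem 15.2). Assume $\gamma\ge100/\sqrt n$.

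**The instances.** For $g$ in the support of either prior, set $f=\tilde g-h/(2H)$. Let $\epsilon$ be the largest value of $\|\tilde g\|_\infty$, and put $V=Hn\gamma$. Since $\gamma\le d/\sqrt n$, both $H\epsilon$ and $V\epsilon^2$ are at most $d^{O_r(1)}/\sqrt n$. Choose $C_r$ so that $n\ge d^{C_r}$ implies

$$\epsilon\le\frac1{4H},\qquad V\epsilon^2\le0.04 .$$

Then $\|f\|_\infty\le1$ and $\max f=\max g$. Every action with $h\ne0$ has regret at least $1/(4H)$.

**A test from a good policy.** Suppose a policy has expected regret at most $n\gamma/1000$ on all these instances. Run it, and reject if it attempts more than $V$ actions with $h\neq0$. Otherwise, accept when its average observed reward exceeds $\gamma/2$.

With probability at least $0.99$, its regret is at most $n\gamma/10$, in which case it is not stopped. With probability at least $0.99$, the average noise has magnitude at most $\gamma/10$. By Markov's inequality,

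$$P_0(\max g\le0.2\gamma)\ge0.95,\qquad P_1(\max g\ge0.8\gamma)\ge0.95 .$$

The test therefore accepts with probability at most $0.06$ under $P_0$, and at least $0.93$ under $P_1$.

**Simulation by queries.** Answer an action with $h(a)=0$ by querying $g$ at $\pi(a)$. Answer any other action by $-h(a)/(2H)$ plus fresh noise. For each $g$, the relative entropy between the real and simulated transcripts is at most $V\epsilon^2/2$. By Pinsker's inequality, each acceptance probability changes by at most $0.1$. The simulated test makes at most $n$ queries and has advantage at least $0.67$, contradicting Proposition 7. ∎

### B.3 Proof of Proposition 6

We use one published graph theorem. A *connected dominating set* is a vertex set that induces a connected subgraph and contains a neighbor of every vertex outside it.

> **Theorem** (Censor-Hillel, Ghaffari and Kuhn, 2014). Every $k$-vertex-connected graph on $N$ vertices has $\Omega(k/\log^5N)$ pairwise disjoint connected dominating sets.

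We induct on $r$, keeping the dimension bound $d$ fixed.

**Main effects.** Pair up the levels of component $i$, and penalize the unpaired level if there is one. This realizes a union of $\lfloor L_i/2\rfloor$ switches. The product over $i$ has depth two and weight at least $\Gamma_1/\sqrt2$, where $\Gamma_1=\sum_i\sqrt{L_i-1}$. This proves the case $r=1$. Now let $r\ge2$.

**Decomposing the interaction graph.** Join $i$ and $j$ when $\{i,j\}\in\mathcal K$. Choose $k_0=O(r\ell^6)$ so that every $k_0$-connected graph on at most $d$ vertices has $2r\ell$ disjoint connected dominating sets. Put $K=k_0\ell$.

Start with a connected component of the graph. While the current set has more than $k_0$ vertices and is not $k_0$-connected, delete a separator of size less than $k_0$ and pass to the smallest remaining connected piece. The size at least halves, so there are at most $\ell-1$ steps. If the final set has at most $k_0$ vertices, replace it by one of its vertices.

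Call the result a *block*. It has at most $K$ neighbors outside itself. Remove only the block from the graph, and repeat. This partitions the vertices into ordered blocks. Each block is a singleton or is $k_0$-connected, and has at most $K$ neighbors in later blocks.

**Useful terms.** For $j\in I\in\mathcal K$, call $(j,I)$ *useful* if the last block meeting $I$ contains an element of $I$ other than $j$. Let $e_j$ be the sum of $q_I$ over useful pairs $(j,I)$.

Suppose $|I|\ge2$ and $(j,I)$ is not useful. For any other $i\in I$, the pair $(i,I)$ is useful, and $j$ is a neighbor of $i$ in a later block. Write $i\to j$ for the latter relation. Then

$$d_j\le(L_j-1)+e_j+\sum_{i:\,i\to j}e_i .$$

Taking square roots and summing gives

$$\Gamma\le\Gamma_1+(K+1)\sum_j\sqrt{e_j}.\tag{1}$$

**Disjoint clusters.** Make the following random choices independently.

- Each block is a *root* with probability $1/2$. Each root starts a cluster.
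- In a nonsingleton root, group $2r\ell$ disjoint connected dominating sets into $2r$ bundles of $\ell$, and choose one bundle uniformly. Its sets are the *wires*. Each other vertex of the root becomes a *selector* or a *member* with equal probability.
- The vertex of a singleton root is a selector.
- Each vertex of a nonroot block chooses uniformly among the later blocks in which it has a neighbor, if there are any. If the chosen block is a root, the vertex becomes a member of its cluster.

For each useful $(j,I)$, fix $x\in I\setminus\{j\}$ in the last block meeting $I$. The pair *survives* if $x$ is a selector and all of $I\setminus\{x\}$ are members of its cluster. The blocks meeting $I$ have the required root status with probability at least $2^{-r}$. The wires avoid $I$ with probability at least $1/2$. Each vertex then makes the required choice with probability at least $1/K$. So the survival probability is at least $p_0=\frac12(2K)^{-r}$.

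Let $e_j'\le e_j$ be the surviving weight. Since $\sqrt{e_j'}\ge e_j'/\sqrt{e_j}$ when $e_j>0$, some outcome satisfies

$$\sum_j\sqrt{e_j'}\ge p_0\sum_j\sqrt{e_j}.\tag{2}$$

Fix this outcome. Consider one cluster for which $E=\sum_{j\text{ member}}\sqrt{e_j'}$ is positive.

**Reducing the order.** For a member $j$ and a selector $x$, let $e_{jx}$ be the sum of $q_J$ over sets $J$ of members with $j\in J$ and $J\cup\{x\}\in\mathcal K$. Then $e_j'\le\sum_x(L_x-1)e_{jx}$.

Group the selectors dyadically by $L_x-1$, and then by the rank of $e_{jx}$ within a group. For each $j$ with $e_j'>0$, this gives powers of two $\lambda,\kappa$ and a set of $\kappa$ selectors satisfying

$$L_x-1\ge\lambda,\qquad e_{jx}\ge\frac{e_j'}{2\ell^2\lambda\kappa}.\tag{3}$$

Counting their main effects shows that $\lambda\kappa\le d$. Choose one pair $(\lambda,\kappa)$ whose associated members contribute at least $E/\ell^2$ to $E$.

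Color the selectors with $L_x-1\ge\lambda$ independently and uniformly from $[\kappa]$. For each color $c$, define

$$\mathcal K_c=\{J\subseteq\text{members}:\ J\cup\{x\}\in\mathcal K\text{ for some selector }x\text{ of color }c\}.$$

On the members that occur in it, this is a model of order at most $r-1$ and dimension at most $d$. Set $\Gamma(\mathcal K_c)=0$ if no member occurs.

For each associated member $j$, one of the $\kappa$ selectors in (3) has color $c$ with probability at least $1/2$. When selector $x$ does, at least $e_{jx}$ parameters of $\mathcal K_c$ involve $j$. Thus $\mathbb E\,\Gamma(\mathcal K_c)\ge E/(3\ell^3\sqrt{\lambda\kappa})$. By Jensen's inequality, some coloring satisfies

$$\Big(\lambda\sum_c\Gamma(\mathcal K_c)^2\Big)^{1/2}\ge\frac{E}{3\ell^3}.\tag{4}$$

Fix it. Discard the colors with $\Gamma(\mathcal K_c)=0$, and ignore selectors that have no retained color.

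**Enforcing one index.** An *index* is a pair $(c,l)$ with $c$ retained and $1\le l\le\lambda$. Give the indices distinct $\ell$-bit codes. The *bit* of a wire vertex $v$ is $\mathbf 1\{a_v\ne0\}$. Let $h_1$ count violations of these rules:

- Adjacent vertices in the same wire have equal bits.
- Every selector has level at most $\lambda$.
- If a selector of color $c$ has level $l\in[\lambda]$, then a designated neighbor in each wire carries the corresponding bit of the code of $(c,l)$.

A singleton root needs only the second rule. Each constraint involves one vertex or one edge, so $h_1\in\mathcal F$. The wires are connected, so when $h_1=0$, all selectors with nonzero level have the same color and level.

Let $N_c$ be the number of selectors of color $c$, and set

$$h_2=d\Big(1-\sum_{x}\frac{\mathbf 1\{a_x\ne0\}}{N_{\mathrm{color}(x)}}\Big)\in\mathcal F .$$

On $\{h_1=0\}$, this function is zero or at least one. It vanishes there exactly when, for some index $(c,l)$, all selectors of color $c$ have level $l$ and all others have level zero. Call that index *active*. Any index can be active together with any assignment to the members.

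**Lifting functions.** Suppose we are given a function $f_{c,l}$ of the model $\mathcal K_c$ for each index. Expand it in the basis

$$\prod_{i\in J}\mathbf 1\{a_i=l_i\},\qquad J\in\mathcal K_c,\quad l_i\ge1 .$$

By inclusion–exclusion, its coefficients have magnitude at most $2^r\|f_{c,l}\|_\infty$. Multiply each term by $\mathbf 1\{a_x=l\}$, for a selector $x$ of color $c$ with $J\cup\{x\}\in\mathcal K$. Sum over all terms and indices.

The resulting *lift* belongs to $\mathcal F$ and equals $f_{c,l}$ whenever $(c,l)$ is active. Its supremum norm is at most $2^rd^2\max\|f_{c,l}\|_\infty$.

**Completing the induction.** By induction, each $\mathcal K_c$ realizes a network. Take one copy for each index $(c,l)$, and let $h_3$ be the lift of their penalty functions. Define

$$h_{12}=(1+\|h_2\|_\infty)h_1+h_2,\qquad h=(1+\|h_3\|_\infty)h_{12}+h_3 .$$

Then $h$ takes values in $\{0\}\cup[1,d^{O_r(1)}]$. It vanishes exactly when $h_1=h_2=0$ and the penalty of the active index vanishes. Use the projection of the active index, and extend functions by lifting their extensions. This realizes the union of the copies, which has weight at least $E/\ell^{O_r(1)}$ by (4).

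The clusters use disjoint sets of components. Their product therefore is realized and has depth at most $2r$. By (2), its weight is at least $\sum_j\sqrt{e_j}/\ell^{O_r(1)}$. By (1), either this network or the main-effects network has weight at least $\Gamma/\ell^{O_r(1)}$. ∎

### B.4 Proof of Proposition 7

**Parameters.** Let $\rho=2r$. For $0\le j\le\rho$, set

$$\alpha=\frac1{100(2\rho+1)},\qquad\alpha_j=(2j+1)\alpha,\qquad\eta_j=\alpha(3d)^{j-\rho}.$$

Let $k$ be the least integer with $k!\ge\eta_0^{-2}$, and put

$$A=1+\frac{4k^2}\alpha,\qquad B=\frac{\log(1/\eta_0)}{\alpha^2},\qquad Y=\max\Big\{A,\sqrt{2A\ell/\alpha}\Big\}.$$

All three are at most $\ell^{O_r(1)}$.

**Moment matching.** We first construct a law $\nu$ on $[1,A]$ and a law $\nu'$ on $\{0\}\cup[1,A]$, with equal first $k$ moments and $\nu'(\{0\})\ge1-\alpha$.

Let $z_0,\dots,z_k$ be the extremal points of the degree-$k$ Chebyshev polynomial rescaled to $[1,A]$. Lagrange interpolation gives $P(0)=\sum_ic_iP(z_i)$ for every polynomial $P$ of degree at most $k$. The $c_i$ alternate in sign and sum to one. Taking $P$ to be that Chebyshev polynomial gives

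$$\sum_i|c_i|=\cosh\Big(k\operatorname{arccosh}\frac{A+1}{A-1}\Big)\le\cosh\frac{2k}{\sqrt{A-1}}\le1+\alpha .$$

With $Z=\sum_ic_i^+$, take $\nu=Z^{-1}\sum_ic_i^+\delta_{z_i}$ and $\nu'=Z^{-1}(\delta_0+\sum_ic_i^-\delta_{z_i})$.

**Pruning.** Process the network from the leaves upward. If a child of a product has more than a $1/B$ share of its weight, set the other children's functions to zero and replace the product by that child. Merge any union into a parent union.

The weight falls by a factor of at most $B^\rho$. Priors on the pruned network give priors on the original, with the same maxima and equivalent query problems. We may therefore assume that each child of a product has at most a $1/B$ share, and that no child of a union is a union.

**The inductive claim.** Consider a node of depth at most $j$ and weight $W$. We claim that for every $T>0$ there are priors of *height* $\gamma=W/(Y^{j+1}\sqrt T)$ such that:

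- (i) $\max g\le\gamma$ and $\|g\|_\infty\le A\gamma$ always.
- (ii) $\mathbb E_0\max g\le\alpha_j\gamma$ and $\mathbb E_1\max g\ge(1-\alpha_j)\gamma$.
- (iii) Tests with at most $T$ queries have advantage at most $\eta_j$.
- (iv) If the node is not a union, then $P_0(\max g>\alpha_j\gamma)\le\eta_j$.

Any smaller positive height is then also available, by applying the claim with a larger budget. The case $j=\rho$ proves the proposition.

**A switch.** Let $j=0$ and $\xi=\gamma(1-z)$, with $z\sim\nu$ under $P_0$ and $z\sim\nu'$ under $P_1$. The maximum is always zero under $P_0$. It equals $\gamma$ with probability at least $1-\alpha$ under $P_1$. This gives (i), (ii) and (iv).

The queries are no more informative than one observation from $\mathcal N(v,1)$, where $v=\xi\sqrt{\lfloor T\rfloor}\in[-1,1]$. Its density relative to $\mathcal N(0,1)$ is $\sum_iv^i\mathrm{He}_i/i!$, where the Hermite polynomials are orthogonal with squared norms $i!$. The first $k$ moments of $v$ agree. The total variation distance is therefore at most $(\sum_{i>k}1/i!)^{1/2}\le\eta_0$.

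**A product.** Use independent priors on the children, with heights $\gamma_i=\gamma W_i/W$ and budget $T$. Maxima add, giving (i) and (ii).

For (iii), change the children's priors one at a time. A test for one child can sample the others itself and add their values to its answers. The total advantage is at most $d\eta_{j-1}\le\eta_j$.

Since $\gamma_i\le\gamma/B$, Hoeffding's inequality gives

$$P_0\big(\max g>(\alpha_{j-1}+\alpha)\gamma\big)\le e^{-2\alpha^2B}\le\eta_0,$$

which proves (iv).

**A union: the priors.** Sort the children by decreasing weight. Since $\sum_{i\le d}1/i\le\ell$, some $M$ satisfies $MW_M^2\ge W^2/\ell$. Use the first $M$ children and give the others the zero function. Put

$$p_1=\frac A{\alpha M},\qquad T'=2p_1T .$$

By the choice of $Y$, each of these children has priors of height $\gamma$ for budget $T'$, satisfying (i)–(iv) at level $j-1$. If $p_1\ge1/2$, then $T'\ge T$, and using only the first child proves the claim.

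Otherwise, draw $z\sim\nu'$ under $P_0$ and $z\sim\nu$ under $P_1$. Set $p=z/(\alpha M)\le p_1$. Give the children independent Bernoulli$(p)$ *types*, and draw each child's function from the prior named by its type. Property (i) is immediate.

Under $P_0$, all types are zero with probability at least $1-\alpha$. Property (iv) for the children gives

$$\mathbb E_0\max g\le(\alpha+\alpha_{j-1}+M\eta_{j-1})\gamma\le\alpha_j\gamma .$$

Under $P_1$, some type equals one with probability at least $1-e^{-1/\alpha}\ge1-\alpha$. Hence $\mathbb E_1\max g\ge(1-\alpha)(1-\alpha_{j-1})\gamma$. This proves (ii).

**A union: indistinguishability.** Given its type, a child answers each query from that type's posterior predictive distribution, based on its own transcript. Gaussian noise and finite support make this distribution well defined for every transcript.

Modify each type-one child to use the type-zero predictive distribution for its first $\lfloor T'\rfloor$ answers, and the type-one distribution afterward. Modifying one child changes any acceptance probability by at most $\eta_{j-1}$. Indeed, a test with $T'$ queries to that child can simulate its later answers and all other children. Over both priors, the total change is at most $2M\eta_{j-1}$.

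In the modified experiment, a type is consulted only when its child receives more than $T'$ queries. At most $Q=\lfloor T/T'\rfloor$ types are consulted. Given $p$, each newly consulted type is a fresh Bernoulli$(p)$ variable.

The acceptance probability is thus the expectation of a $[0,1]$-valued function of $Q$ such variables. It is a polynomial in $p$ whose coefficient of $p^i$ has magnitude at most $\binom Qi2^i$. The first $k$ moments of $p$ agree, and $2Qp_1\le1$. The advantage in the modified experiment is therefore at most

$$\sum_{i>k}\frac{(2Qp_1)^i}{i!}\le\frac1{k!}\le\eta_0 .$$

The original advantage is at most $2d\eta_{j-1}+\eta_0\le\eta_j$. ∎

## Appendix C. Proof of Theorem 3

### C.1 The lower bound with feasible sets

**The instance.** Let the model have order $r$. Include each component in a set $J$ independently with probability $1/(2r)$. For $j\in J$, let $d_j'$ be the total dimension of the terms with $I\cap J=\{j\}$.

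Given $j\in J$, each term containing $j$ qualifies with probability at least $1/2$. Since $d_j'\le d_j$, some $J$ satisfies $G:=\sum_{j\in J}\sqrt{d_j'}\ge\Gamma/(4r)$. Fix this $J$, and note that $G\ge1$.

Give the coordinates of the qualifying terms independent uniform values $\pm\delta$, with $\delta\le1/(50\sqrt n)$. Set all other coordinates and all offsets to zero. Let $\theta_j$ collect the coordinates assigned to $j$.

In each round, fix the components outside $J$ at fresh uniform levels. For each $j\in J$, draw two independent uniform levels and allow either. The regret is then a sum over $j\in J$.

Let $z_j$ be the difference between the two feature vectors multiplying $\theta_j$. Then $\mathbb Ez_jz_j^\top=2I$. The two levels differ with probability at least $1/2$, in which case $\|z_j\|^2\ge2d_j'$. Khintchine's inequality, with constant $1/\sqrt2$, gives

$$\mathbb E|\langle z_j,\theta_j\rangle|\ge\delta\sqrt{d_j'}/2 .$$

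**Information.** A squared feature coordinate of the played action is at most the sum of its two available values, which has mean $2$. Flipping one sign therefore gives transcript laws with relative entropy at most $4n\delta^2$. By Pinsker's inequality and convexity, the laws conditional on that sign have total variation distance at most $1/32$.

The posterior mean of the coordinate thus has expected absolute value at most $\delta/32$, and expected square at most $\delta^2/32$. Let $\hat\theta_j$ be the posterior mean before a round. It is independent of the new $z_j$, so $\mathbb E|\langle z_j,\hat\theta_j\rangle|\le\delta\sqrt{d_j'}/4$. Component $j$ contributes expected regret at least

$$\tfrac12\big(\mathbb E|\langle z_j,\theta_j\rangle|-\mathbb E|\langle z_j,\hat\theta_j\rangle|\big)\ge\delta\sqrt{d_j'}/8$$

per round. Hence $\mathbb ER_n\ge n\delta G/8$.

**Bounded rewards.** Apply Hoeffding's inequality to the at most $d^{2^k}$ values of each tier of $f$. By part 3 of Lemma 5, $\|f\|_\infty\le C\delta\Gamma\sqrt\ell$ except with probability $1/(32d)$. Always $\|f\|_\infty\le\delta d$, so the exceptional event contributes at most $n\delta/16$ to expected regret.

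Choose $\delta=\min\{1/(50\sqrt n),\,1/(C\Gamma\sqrt\ell)\}$. By averaging, some $f$ with $\|f\|_\infty\le1$ and some fixed feasible sequence force expected regret at least $n\delta G/16$. Since $r\le\ell$, part (a) follows. ∎

### C.2 A model that is easier without constraints

**The model.** For large $p$, take components $w_1,\dots,w_p$ with $p$ levels each. Add a binary component $v_e\in\{\pm1\}$ for each pair $e=\{i,j\}$. Include the terms $\{w_i,w_j,v_e\}$ and their subsets.

Each $v_e$ is involved in $p^2$ parameters and each $w_i$ in $O(p^3)$. Thus $\Gamma\asymp p^3$ and $d\asymp p^4$. At $n=p^6$, part (a) gives $\mathfrak R_n^{\rm feas}=\widetilde\Omega(n)$.

Every reward function has the form

$$f(w,v)=f_0(w)+\sum_ev_eF_e(w_e),$$

where $f_0$ is pairwise. We estimate $\max_vf(w,v)=f_0(w)+\sum_e|F_e(w_e)|$ uniformly in $w$, using $O(n_0)$ rounds with $n_0=\lceil p^{35/6}\rceil$.

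We use the standard median-of-means bound (Lugosi and Mendelson, 2019). From $N\ge Cp\log p$ independent copies of a variable with second moment at most $s^2$, it estimates the mean within $Cs\sqrt{p\log p/N}$, with failure probability at most $p^{-p-1}$. This permits a union bound over all $w$.

**Coarse estimates.** Play $n_0$ uniform actions. Averaging $p^2yv_e\mathbf 1\{w_e=c\}$ gives an unbiased estimate $\hat F_e(c)$ for each pair of levels $c$. By Bernstein's inequality, with probability at least $1-1/p$ all these errors are at most $\sigma=Cp\sqrt{\log p/n_0}$.

Let $x'$ be the orthonormal feature vector of the pairwise model on $w$, whose dimension is at most $p^4$. For a uniform action with first part $w'$, the variable $y\langle x'(w),x'(w')\rangle$ has mean $f_0(w)$ and second moment at most $2p^4$. Median-of-means therefore estimates $f_0$ uniformly within $\widetilde O(p^{5/2}/\sqrt{n_0})$. Condition on data for which both bounds hold.

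**A sampled correction.** Draw $N=\lceil p^{3/2}\rceil$ independent uniform assignments $w^t$. Play each $\lceil n_0/N\rceil$ times with uniform $v$. The average $\tilde F_e^t$ of $yv_e$ estimates $F_e(w_e^t)$ with mean squared error at most $2N/n_0\le\sigma^2$. Define

$$Y_t(w)=p^2\sum_e\mathbf 1\{w_e^t=w_e\}\big(|\tilde F_e^t|-|\hat F_e(w_e)|\big).$$

Its mean is within $p^2\sqrt{2N/n_0}$ of $\sum_e(|F_e(w_e)|-|\hat F_e(w_e)|)$.

The number of coordinates on which $w^t$ and $w$ agree is Binomial$(p,1/p)$ and has bounded fourth moment. The number of nonzero summands is at most its square. By Cauchy–Schwarz, $\mathbb EY_t(w)^2\le Cp^4\sigma^2$.

Apply median-of-means to the $Y_t(w)$ and add the coarse estimates. With probability $1-O(1/p)$, this estimates $\max_vf(w,v)$ uniformly within

$$\widetilde O\Big(p^2\sqrt{N/n_0}+p^2\sigma\sqrt{p/N}+p^{5/2}/\sqrt{n_0}\Big)=\widetilde O\big(p^{11/4}/\sqrt{n_0}\big)=\widetilde O(p^{-1/6}).$$

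**Committing.** Choose $\hat w$ maximizing the estimate. Play it $n_0$ times with uniform $v$, and set each $\hat v_e$ to the sign of the average of $yv_e$. These signs lose $O(p^2/\sqrt{n_0})$ in expectation. Play $(\hat w,\hat v)$ in all remaining rounds. The expected regret is $O(n_0)+\widetilde O(np^{-1/6})=\widetilde O(n^{35/36})$. ∎
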